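# A Three-Halves Law for Linear Node-Based Synchronization under Input Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast identical linear node-based controllers can restore synchronization under constant and sinusoidal input disturbances of known frequencies. The controllers must keep the states bounded and leave only the average disturbance in the outputs, from every initial state. Speed is measured on a linear, output-strictly passive, minimum-phase plant, with a fixed bound on the closed-loop pole moduli. It is the worst case over undirected graphs with nonzero Laplacian eigenvalues in $[\mu,1]$. Let $\tau$ be a budget, exceeding a fixed constant, for the total time constant of an isolated node, and let $\theta=\min\{\tau,\mu^{-1/2}\}$. The optimal recovery time has order $\theta^{-2}\mu^{-3/2}$. The lower bound is uniform in the controller order, and fourteen states per frequency attain it. For passive controllers of bounded order, the optimum has order $\theta^{-2}\mu^{-2}$. The three-halves law also holds for dynamic average consensus estimators.

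## I. Introduction

Incrementally passive systems can be synchronized by diffusive coupling [2], and internal models preserve synchronization when the nodes receive different disturbances. The models may be placed on the edges [3] or on the nodes [1], [4]. The node-based controller of Bai and Shafi [1] removes exactly the differences between the disturbances, whatever its initial state. It does so by applying the Laplacian both before and after the internal model, as in the dynamic average consensus (DAC) estimators of [5], [6]. As a result, its recovery time grows like $\mu^{-2}$, where $\mu$ is the spectral gap.

Methods with a single Laplacian give up either robustness to initialization or boundedness of the states [9]. Both can be kept by tuning a two-Laplacian estimator to the gap. In discrete time this gives rates of order $\mu$, or $\sqrt\mu$ with acceleration [7], [8]. These are optimizations within particular architectures. Known lower bounds include those for averaging with one state per node [10] and for noise amplification under first-order controllers [11]. They do not determine what the two requirements cost a tuned controller of arbitrary order.

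In this paper, we find that cost up to constant factors. It depends on how slow the dynamics of an isolated node are allowed to be. In the model of Section II, the optimal recovery times have the following orders.

| Time-constant budget | All controllers | Passive controllers of bounded order |
|---|---|---|
| $\tau\asymp1$, as in [1] | $\mu^{-3/2}$ | $\mu^{-2}$ |
| $1\lesssim\tau\lesssim\mu^{-1/2}$ | $\tau^{-2}\mu^{-3/2}$ | $\tau^{-2}\mu^{-2}$ |
| $\tau\gtrsim\mu^{-1/2}$ | $\mu^{-1/2}$ | $\mu^{-1}$ |

The main contribution is the law for all controllers, whose last entry is the familiar accelerated rate. If $\mu\asymp N^{-2}$, the gap of an $N$-node ring, the $N^4$ recovery time of [1] can be reduced to $N^3$, and no further, without slowing down an isolated node. The passive law shows that any such improvement of bounded order must give up passivity. With slower node dynamics, we obtain $N^2$ while retaining the nonlinear synchronization guarantee of [1].

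Section II states the model and gives two examples. Section III contains the theorems and proofs. Section IV returns to the first example, Section V treats DAC estimators, and Section VI concludes.

*Notation:* The imaginary unit is $\mathrm j$, and $\Pi=I_N-\frac1N1_N1_N^T$. Eigenvalues are counted with algebraic multiplicity. Positive constants $c,C$ may change between occurrences and never depend on $\mu$, $\tau$ or the graph.

## II. Output synchronization with node-based controllers

Consider $N$ identical smooth single-input single-output systems with outputs $y_i$ and inputs

$$u_i=\bar u_i+\phi_i,\qquad \phi_i(t)=\sum_{\omega\in\mathcal W}\hat\phi_{i\omega}e^{\mathrm j\omega t},$$

where $\mathcal W=-\mathcal W$ is a known, finite, nonempty set. Such a system is incrementally output-feedback passive (IOFP) with index $\gamma$ if a nonnegative storage function satisfies $\dot S\le-\gamma(\delta y)^2+\delta y\,\delta u$ for the differences between any two solutions.

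To measure speed, we fix a linear member of this class. It has a minimal realization and a strictly proper transfer function $h$ such that, for some $\gamma_0>0$,

$$\operatorname{Re}\frac1{h(s)}\ge\gamma_0\quad\text{for }\operatorname{Re}s\ge-\gamma_0.\tag{1}$$

In particular, $h$ has neither poles nor zeros in the closed right half-plane.

For $0<\mu\le1/8$, let $\mathcal G_\mu$ be the class of connected weighted undirected graphs whose Laplacian $L$ has all its nonzero eigenvalues in $[\mu,1]$. Every point of this interval is an eigenvalue of some graph in the class. A *node-based controller* has the form

$$\begin{aligned}\dot\zeta&=(I\otimes F_0+L\otimes F_1)\zeta+(L\otimes B)y,\\-\bar u&=(I\otimes H_0+L\otimes H_1)\zeta+k_0Ly.\end{aligned}$$

Its order and coefficients may depend on $h$, $\mathcal W$, $\mu$ and $\tau$.

Diagonalizing $L$ gives one mode for each eigenvalue $\lambda$. Write $K(s,\lambda)$ for the controller's transfer function from $y$ to $-\bar u$ in that mode, so $K(s,0)=0$. The closed-loop state matrix and the transfer function from $\phi$ to $y$ are

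$$A(\lambda)=A_0+\lambda A_1,\qquad G(s,\lambda)=\frac{h(s)}{1+h(s)K(s,\lambda)}.$$

The matrix $A_0$ governs both an isolated node and the network average. We call the controller *admissible* if the following conditions hold.

- **(A1)** On every graph in $\mathcal G_\mu$, for all initial states and disturbances, the state is bounded and
$$y_i(t)-\sum_{\omega\in\mathcal W}h(\mathrm j\omega)\Big(\frac1N\sum_k\hat\phi_{k\omega}\Big)e^{\mathrm j\omega t}\to0.$$
- **(A2)** For $\lambda\in\{0\}\cup[\mu,1]$, all eigenvalues of $A(\lambda)$ have modulus at most $\Omega$.
- **(A3)** For at least one $\omega\in\mathcal W$, the eigenvalues $s_k\ne\mathrm j\omega$ of $A_0$ satisfy $\sum_k|s_k-\mathrm j\omega|^{-1}\le\tau$.

Condition (A2) fixes the time scale without restricting any matrix norm. For constant disturbances, (A3) bounds the sum of the time constants and allows any number of integrators.

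The *decay rate* $R$ is minus the largest real part of an eigenvalue of $A(\lambda)$ over $\lambda\in[\mu,1]$. The *error energy* $J$ is the supremum, over these $\lambda$ and over $\omega\in\mathcal W$, of the squared $\mathcal L_2$ norm of the zero-state response of $G(\cdot,\lambda)$ to $e^{\mathrm j\omega t}$. The *recovery time* is

$$T=\max\{1/R,\,J\},$$

with $T=\infty$ if $R\le0$.

We call a controller *passive* if $\operatorname{Re}K(s,\lambda)\ge0$ for $\operatorname{Re}s>0$ and $\lambda\in[\mu,1]$. This is the property used in [1], and it is the classical condition for stability with an unknown passive plant [12].

*Example 1: Two Laplacians.* With a common Laplacian and normalized gains, the controller of [1] is

$$K=\lambda+\lambda^2\sum_{\omega\in\mathcal W}\frac1{s-\mathrm j\omega}.\tag{2}$$

For $h=1/(s+1)$ and $\mathcal W=\{0\}$, it reads $\dot\zeta=Ly$, $\bar u=-L(y+\zeta)$. It is passive and satisfies (A1), and (A3) holds with $\tau=1$. Here $G=s/(s^2+(1+\lambda)s+\lambda^2)$, so $R\asymp\mu^2$ and $J=1/(2\mu^2(1+\mu))$. □

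*Example 2: One Laplacian.* Using $\bar u=-Ly-\zeta$ instead, as in [4], gives the poles $-1$ and $-\lambda$. The outputs synchronize at rate $\mu$. However, the average of $\zeta(0)$ remains as a permanent bias, so (A1) fails. □

## III. Main result

Fix $h$ and $\mathcal W$. There are constants $\Omega_0,\tau_0\ge1$, depending only on these data, for which the following theorems hold with any fixed $\Omega\ge\Omega_0$, all $\tau\ge\tau_0$ and all $0<\mu\le1/8$. Put $\theta=\min\{\tau,\mu^{-1/2}\}$.

**Theorem 1.**

*(a) Every admissible controller, of any order, satisfies $R\le C\theta^2\mu^{3/2}$, where $C$ depends only on $\Omega$.*

*(b) There is an admissible controller with $14|\mathcal W|$ states per node and $T\le C\theta^{-2}\mu^{-3/2}$.*

**Theorem 2.**

*(a) Every admissible passive controller with at most $m$ states per node satisfies $T\ge c\,\theta^{-2}\mu^{-2}$, where $c$ depends on $h,\mathcal W,\Omega,m$.*

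*(b) There is an admissible passive controller with $6|\mathcal W|$ states per node and $T\le C\theta^{-2}\mu^{-2}$. Apply it to identical nonlinear IOFP systems of index $\gamma$, on any connected undirected graph with algebraic connectivity $\mu_2>-\gamma$. Then $\Pi y\to0$ along every bounded solution.*

The proof of Theorem 1(a) studies the small eigenvalues of $A(\lambda)$, divided by $\lambda$. Condition (A1) forces one of these quotients to vanish at $\lambda=0$. A harmonic-measure estimate then limits how far into the left half-plane they can all move. The main difficulty is to separate the small eigenvalues from the others without a bound on dimensions or norms, which is done in Lemma 3.

### A. The lower bound for all controllers

Assume $R>0$, and take $\Omega_0\ge\max\mathcal W$. Choose $\omega$ as in (A3), pass to a frame rotating at that frequency, and rescale time by $2\Omega$. This changes $R,J,\tau$ by factors depending only on $\Omega$, and we keep the same symbols. The matrices are now complex and the chosen disturbance is constant. The bound in (A2) is $1$, and the nonzero eigenvalues of $A_0$ satisfy $\sum|s_k|^{-1}\le\tau$.

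Write a mode as

$$\dot x=A(\lambda)x+\mathsf b(\lambda)\phi,\qquad y=\mathsf c(\lambda)x+\mathsf d(\lambda)\phi,\qquad x\in\mathbb C^n.\tag{3}$$

For use in Section V, we allow $\mathsf b,\mathsf c,\mathsf d$ to be arbitrary polynomials. Let $h_0\ne0$ be the steady-state gain prescribed by (A1), and let $p$ be the multiplicity of zero as an eigenvalue of $A_0$.

**Lemma 1.** *We have $p\ge1$ and $\det A(\lambda)=O(\lambda^{p+1})$ as $\lambda\to0$. The function*

$$\psi(s,\nu)=s^{-p}\det(sI-A(\nu s))$$

*is a polynomial. If $\psi(0,\nu)\ne0$, then $G(s,\nu s)\to h_0$ as $s\to0$.*

*Proof.* Apply (A1) with identical data at all nodes. Every solution of $\dot x=A_0x+\mathsf b(0)$ is bounded, and its output tends to $h_0$. Hence, in a suitable basis, $A_0=\operatorname{diag}(0_p,A_f)$, where $A_f$ is invertible with spectrum in $\operatorname{Re}s\le0$. Boundedness makes the first block of $\mathsf b(0)$ vanish. Independence of the initial state makes the first block of $\mathsf c(0)$ vanish. An equilibrium solution gives

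$$h_0=\mathsf d(0)-\mathsf c_2(0)A_f^{-1}\mathsf b_2(0).$$

Substitute $(s,\lambda)=(ts',t\lambda')$ in $(sI-A(\lambda))x=\mathsf b(\lambda)$ and divide the first $p$ rows by $t$. The resulting system is polynomial in $t$. At $t=0$, its remaining rows read $-A_fx_2=\mathsf b_2(0)$. If its matrix is nonsingular at $t=0$, then $x$ converges as $t\to0$, and $G(ts',t\lambda')\to h_0$.

For $(s',\lambda')=(1,\nu)$, the determinant of this system is $\psi(t,\nu)$. This proves the claims about $\psi$.

Now take $(s',\lambda')=(0,1)$. By (A1), the rational function $G(0,\lambda)$ vanishes on $[\mu,1]$, and therefore identically. The matrix must thus be singular at $t=0$. This gives $p\ge1$ and the additional factor $\lambda$ in the determinant. ∎

We use Vesentini's theorem: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [13, Sec. 6.4]. Applied to the matrix exponential, it shows that the largest real part of an eigenvalue is also subharmonic. The next lemma is a Bernstein–Walsh estimate.

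**Lemma 2.** *For complex $\lambda$, every eigenvalue $s$ of $A(\lambda)$ satisfies*

$$|s|\le2+8|\lambda-\mu|,\tag{4}$$

$$\operatorname{Re}s\le-R+11\sqrt{|\lambda-\mu|}\quad\text{if }|\lambda-\mu|\le1/8.\tag{5}$$

*Proof.* The Green function $g$ of $\mathbb C\setminus[\mu,1]$ with pole at infinity satisfies

$$\cosh g=\frac{|\lambda-\mu|+|\lambda-1|}{1-\mu}\le1+4|\lambda-\mu|.$$

The logarithm of the spectral radius, minus $g$, is subharmonic off the interval. It is bounded above and is nonpositive on the interval. Hence $|s|\le e^g\le2\cosh g$, which gives (4).

Since $R\le1$, the maximum principle on $\{0<g<1\}$ now gives $\operatorname{Re}s+R\le(e+1)g$ whenever $g\le1$. Finally, $g^2\le8|\lambda-\mu|$ and $(e+1)\sqrt8<11$. ∎

**Lemma 3.** *Let $\kappa=10^{-4}$, $0<\delta\le1/(100\tau)$ and $\mu\le\kappa\delta^2$. Then $\psi(s,\nu)\ne0$ for $|s|\le\delta$ and $|\nu|\le\kappa\delta$.*

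*Proof.* Let $|\nu|<2\kappa\delta$. Letting $\lambda\to\infty$ in (4) shows that $A_1$ has spectral radius at most $8$. The leading coefficient $\det(I-\nu A_1)$ of $\psi(\cdot,\nu)$ is therefore nonzero, and there are exactly $n-p$ roots $s_k(\nu)$. At $\nu=0$, they are the eigenvalues of $A_f$.

Each root $s$ is an eigenvalue of $A(\nu s)$. Thus (4) gives $|s|\le3$, and (5) gives

$$\operatorname{Re}s\le11\sqrt{2\kappa\delta|s|+\kappa\delta^2}\le\tfrac14\sqrt{\delta(|s|+\delta)}.$$

For $z=1-s/\delta$, it follows that

$$\operatorname{Re}z\ge1-\tfrac14\sqrt{|z|+2}\ge\tfrac12-\tfrac14\sqrt{|z|}\ge-\tfrac12|z|.$$

In particular $z\notin(-\infty,0]$, and the principal square root has $\operatorname{Re}\sqrt z\ge\frac12\sqrt{|z|}$. Consequently,

$$\operatorname{Re}(z+\sqrt z)\ge\tfrac12,\qquad|z+\sqrt z|=|\sqrt z|\,|1+\sqrt z|\ge|z|.$$

With $z_k=1-s_k(\nu)/\delta$, define

$$\Phi(\nu)=\operatorname{Re}\sum_k\frac1{z_k+\sqrt{z_k}}.$$

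The sum is holomorphic in $\nu$ by the residue theorem, and every term has positive real part. So $\Phi$ is nonnegative and harmonic on $|\nu|<2\kappa\delta$. Since $\operatorname{Re}s_k(0)\le0$,

$$\Phi(0)\le\sum_k\frac{\delta}{|s_k(0)|}\le\frac1{100}.$$

Harnack's inequality gives $\Phi(\nu)\le0.03$ for $|\nu|\le\kappa\delta$. A root with $|s|\le\delta$ would have $|z|\le2$ and would alone contribute at least $\frac12(2+\sqrt2)^{-2}>0.04$. ∎

*Proof of Theorem 1(a).* Applying (5) to the zero eigenvalue of $A_0$ gives $R\le11\sqrt\mu$. It remains to prove $R\le C\tau^2\mu^{3/2}$. Set

$$\delta=\frac1{100\tau},\qquad r=\kappa\delta^2,\qquad U=\frac1{\kappa\delta}.$$

If $\mu>r/4$, the first bound already implies the second. Assume $\mu\le r/4$.

Let $|\lambda|\le r$, and apply Lemma 3 with $\nu=\lambda/s$. No eigenvalue of $A(\lambda)$ lies on $|s|=\delta$, and each eigenvalue inside this circle satisfies $|s|\le U|\lambda|$. By continuity, exactly $p$ eigenvalues lie inside.

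For $\lambda\ne0$, form the monic polynomial whose roots are these $p$ eigenvalues divided by $\lambda$. Its coefficients are holomorphic and bounded, so they extend to $\lambda=0$. The other eigenvalues have modulus greater than $\delta$. Hence Lemma 1 shows that its constant coefficient vanishes at $\lambda=0$.

Let $\alpha(\lambda)$ be the largest real part of a root of this polynomial. It is continuous, and it is subharmonic by Vesentini's theorem for the companion matrix. We have

$$\alpha(0)\ge0,\qquad|\alpha|\le U,\qquad\alpha(\lambda)\le-R/\lambda\quad(\mu\le\lambda\le r).$$

In particular, $R/\mu\le U$. Put $X=\sqrt{r/\mu-1}>1$. On the half-disc $\operatorname{Re}w\ge0$, $|w|\le X$, consider the subharmonic function

$$\Psi(w)=\alpha\big(\mu(1-w^2)\big)+\frac R\mu\operatorname{Re}\frac1{1+w}.$$

At $w=\mathrm jt$, the argument of $\alpha$ is $\lambda=\mu(1+t^2)$ and the second term equals $R/\lambda$. So $\Psi\le0$ on the diameter. On the arc, $\Psi\le2U$.

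The harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan(w/X)$. Therefore

$$\frac R{2\mu}\le\Psi(1)\le\frac{8U}{\pi X}.$$

Using $X\ge\frac12\sqrt{r/\mu}$, we obtain $R\le\frac{32}\pi\kappa^{-3/2}\delta^{-2}\mu^{3/2}$. ∎

### B. The lower bound for passive controllers

We keep the normalization of Section III-A.

**Lemma 4.** *Let $f$ be rational of degree at most $k$, with $f(0)=0$ and no pole in $|z|\le2$. Then $|f(z)|\le C_k|z|\max_{[1/2,1]}|f|$ for $|z|\le1$.*

*Proof.* Write $f=zP(z)/\prod_i(1-z/z_i)$. On the unit disc, the denominator has modulus between $2^{-k}$ and $2^k$. On polynomials of degree at most $k$, the maximum norms over the disc and over $[1/2,1]$ are equivalent. ∎

*Proof of Theorem 2(a).* Since $T\ge1/R\ge1$, we may assume that $\mu$ is below any fixed constant.

Let $0<x\le x'\le1$ and $\lambda\in[\mu,1]$. Passivity and (1) give $|G(x,\lambda)|\le1/\gamma_0$ and $c\le|h(x)|\le1/\gamma_0$. From $h-G=hGK$, we obtain, at $(x,\lambda)$,

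$$|G-h|\le C|K|,\qquad |K|\le C|G-h|\ \text{ whenever }|G-h|\le c.\tag{6}$$

The Schwarz lemma for functions with nonnegative real part gives $|K(x,\lambda)-K(x',\lambda)|\le(x'/x-1)\operatorname{Re}K(x',\lambda)$. Hence

$$|K(x,\lambda)|\le\frac{x'}x|K(x',\lambda)|.\tag{7}$$

The step response has Laplace transform $G/s$. The Cauchy–Schwarz inequality therefore gives

$$J\ge\frac{2|G(x,\mu)|^2}x\ge\frac c{x(1+|K(x,\mu)|)^2}.\tag{8}$$

Take $\mu\le1/800$. By (5), $G(1,\lambda)$ has no pole in $|\lambda|\le1/200$. Apply Lemma 4 to $G(1,z/400)-h(1)$, and then use (6) and (7). For some constant $\lambda_*>0$, this yields

$$|K(x,\lambda)|\le C\lambda/x\qquad(0<x\le1,\ \mu\le\lambda\le\lambda_*).\tag{9}$$

Taking $x=\lambda=\mu$ in (8) and (9) proves $J\ge c/\mu$.

It remains to prove $J\ge c\tau^{-2}\mu^{-2}$. Let $\delta=\varepsilon/\tau$ for a sufficiently small constant $\varepsilon$, and let $\nu=\kappa\delta$. If $\mu>\kappa\delta^2/4$, the preceding bound suffices. Otherwise, consider

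$$f(s)=G(s,\nu s)-h(s).$$

The poles of $h$ are nonzero eigenvalues of $A_0$, so they have modulus at least $1/\tau$. By Lemmas 1 and 3, $f$ has no pole in $|s|\le\delta$, and $f(0)=0$. Its degree is at most $2n$.

For $s\in[\delta/4,\delta/2]$, we have $\nu s\in[\mu,\lambda_*]$, so (6) and (9) give $|f(s)|\le C\nu$. Lemma 4 yields $|f(s)|\le C|s|$ for $|s|\le\delta/2$, with $C$ independent of $\varepsilon$.

At $s_0=\mu/\nu\le\delta/4$, (6) now gives $|K(s_0,\mu)|\le Cs_0$. By (7), $|K(s_0^2,\mu)|\le C$. Then (8) gives $J\ge c/s_0^2\ge c\tau^{-2}\mu^{-2}$. ∎

### C. Controllers attaining the bounds

We return to the original time scale. Let $\sqrt\mu\le b\le1$. Both designs use the following filter from $v$ to $w_4$:

$$\begin{aligned}\dot w_1&=-bw_1+L(v-w_2),&\dot w_2&=-bw_2+w_1,\\\dot w_3&=b(w_2-w_3),&\dot w_4&=b(w_3-w_4).\end{aligned}$$

The first two equations are a continuous-time form of consensus acceleration by memory [8], [14]. With $z=s+b$, the transfer function and static gain are

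$$\Lambda(s,\lambda)=\frac{b^2\lambda}{z^2(z^2+\lambda)},\qquad\ell=\frac\lambda{b^2+\lambda}.$$

**Lemma 5.** *For $\lambda>0$ and $\operatorname{Re}s\ge-b/2$, we have $\Lambda=\ell b/z+sE$, where $E$ is holomorphic and*

$$|\Lambda|\le32\ell,\qquad|E|\le51\ell b/|z|^2,\qquad|\Lambda-\ell|\le206\ell|s|/b.$$

*Proof.* We first show $|z||z^2+\lambda|\ge b(b^2+\lambda)/16$. Both factors $|z\pm\mathrm j\sqrt\lambda|$ are at least $b/2$, and one is at least $|z|$. If $|z|\ge\sqrt\lambda/2$, the claim follows from $|z|^2\ge(b^2+\lambda)/8$. Otherwise $b^2<\lambda$ and $|z^2+\lambda|\ge3\lambda/4$, which also suffices.

Thus $|z\Lambda|\le16\ell b$, giving the first bound. The function $z^2E=(z/s)(z\Lambda-\ell b)$ is holomorphic. It is bounded by $51\ell b$ for $|s|\ge b/2$, and for $|s|\le b/2$ by the maximum principle. The third bound follows from $\Lambda-\ell=s(E-\ell/z)$. ∎

Each design specifies a block for frequency zero. Its copy at frequency $\omega$ is obtained by adding $\mathrm j\omega I$ to the state matrix. Conjugate copies combine into a real system of the same total order.

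All coefficients will be bounded independently of $b$ and $\mu$, so (A2) holds for a suitable $\Omega_0$. At $\lambda=0$, the closed-loop eigenvalues will be the plant poles and the numbers $\mathrm j\omega$ and $\mathrm j\omega-b$. For a suitable $\tau_0$, the sum in (A3) is then at most $\tau_0/b$ at every frequency. We choose

$$b=\max\{\tau_0/\tau,\sqrt\mu\}\le\tau_0/\theta.$$

*Proof of Theorem 1(b).* Put $\rho=\sqrt\mu/b\le1$ and $a=\varepsilon b$, where $\varepsilon$ is a small constant. Using three copies of the filter, form the block

$$\dot\zeta_1=a\Lambda y,\qquad\dot\zeta_2=a\Lambda(\zeta_1-\rho\zeta_2),\qquad\text{output }\Lambda(\zeta_1+\zeta_2).$$

It has fourteen states. Its transfer function $K_0$ and the full controller are

$$K_0=\frac{a\Lambda^2}s\left(1+\frac{a\Lambda}{s+\rho a\Lambda}\right),\qquad K(s,\lambda)=\sum_{\omega\in\mathcal W}\frac{K_0(s-\mathrm j\omega,\lambda)}{h(\mathrm j\omega)}.$$

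At $\lambda=0$, the filters are unforced and decay exponentially. Hence $\zeta_1,\zeta_2$ are bounded and the controller output tends to zero, as (A1) requires of this mode.

Fix $\lambda\in[\mu,1]$, so that $\rho^2/2\le\ell<1$. We work in the half-plane $\operatorname{Re}s\ge-a\ell\rho/4$. For each $\omega$, put

$$\sigma=\frac{s-\mathrm j\omega}{a\ell},\qquad\xi=\frac{\Lambda(s-\mathrm j\omega,\lambda)}\ell.$$

Then $\operatorname{Re}\sigma\ge-\rho/4$, $|\xi|\le32$, $|\xi-1|\le206\varepsilon\ell|\sigma|$, and

$$K_0(s-\mathrm j\omega,\lambda)=\frac{\ell\xi^2}\sigma\,\frac{\sigma+(1+\rho)\xi}{\sigma+\rho\xi}.\tag{10}$$

For $|\sigma|\ge64$, we have $|\sigma+\rho\xi|\ge|\sigma|/2$, and (10) has modulus at most $C\ell/|\sigma|$. Choose $M\ge64$, independently of $\varepsilon$, so that $|hK|\le1/2$ whenever $|\sigma|\ge M$ for every frequency. In that region $|G|\le C$.

Suppose instead that $|\sigma|\le M$ for one frequency $\omega$. Both $\xi$ and $h(s)/h(\mathrm j\omega)$ equal $1+O(\varepsilon\ell)$, and the other frequencies contribute $O(\varepsilon\ell)$ to $hK$. Also $|\sigma+\rho|\ge3\rho/4$ and $|\sigma+1+\rho|\ge1$. Replacing $\xi$ by $1$ therefore changes each factor of (10) by a relative error $O(\varepsilon\ell)$. In particular $\sigma+\rho\xi\ne0$, and

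$$1+hK=\Sigma^{-1}\big(1+O(\varepsilon\ell)\big)+O(\varepsilon\ell),\tag{11}$$

where

$$\Sigma=\frac{\sigma(\sigma+\rho)}{Q(\sigma)},\qquad Q(\sigma)=\sigma^2+(\rho+\ell)\sigma+\ell(1+\rho).$$

The discriminant of $Q$ is $(\rho-\ell)^2-4\ell\le-2\ell$. Its roots have real part $-(\rho+\ell)/2$ and modulus at most $\sqrt{2\ell}$. Both are at distance at least $\ell/4$ from $\sigma$, and one is at distance at least $\sqrt{\ell/2}$. Thus $|Q|\ge\ell^{3/2}/6$.

It follows that $|\Sigma|\le C\ell^{-1/2}$ for $|\sigma|\le3\sqrt\ell$. For larger $|\sigma|$, we have $|Q|\ge|\sigma|^2/4$ and $|\Sigma|\le C$. Hence (11) becomes $1+hK=\Sigma^{-1}(1+O(\varepsilon))$. For small $\varepsilon$, this function has no zero, it has a simple pole at $\mathrm j\omega$, and $|G|\le C|\Sigma|$.

The block's characteristic polynomial is $s\,[z^2(z^2+\lambda)]^3(s+\rho a\Lambda)$. So the only open-loop eigenvalues in the half-plane are the simple eigenvalues $\mathrm j\omega$. The closed-loop characteristic polynomial is the open-loop polynomial times $1+hK$, and therefore has no zero there. Together with $G(\mathrm j\omega,\lambda)=0$, this completes the verification of (A1).

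By Parseval's identity, the error energy at frequency $\omega$ is

$$\frac1{2\pi}\int_{\mathbb R}\frac{|G(\mathrm jv,\lambda)|^2}{(v-\omega)^2}\,dv.\tag{12}$$

The window $|v-\omega|\le Ma\ell$ contributes at most $C/(a\ell)$ times

$$\frac1{2\pi}\int_{\mathbb R}\left|\frac{\mathrm jt+\rho}{Q(\mathrm jt)}\right|^2dt=\frac{\ell(1+\rho)+\rho^2}{2\ell(1+\rho)(\rho+\ell)}\le\frac3{2\rho}.$$

The windows at the other frequencies have length $2Ma\ell$ and $|G|^2\le C/\ell$, so they contribute $O(1)$. The rest contributes $O(1/(a\ell))$. Thus both the energy and the inverse decay rate are at most $C/(a\ell\rho)$. Finally,

$$a\ell\rho\ge\frac{\varepsilon b\rho^3}2=\frac{\varepsilon\mu^{3/2}}{2b^2}\ge c\,\theta^2\mu^{3/2}.\qquad∎$$

*Proof of Theorem 2(b).* Use the six-state block

$$\dot\zeta_1=Ly,\qquad\dot\zeta_2=-b\zeta_2+Ly,\qquad\text{output }\Lambda\zeta_1+103\zeta_2.$$

Sum its copies over $\mathcal W$ and add the proportional term $Ly$. At $\lambda=0$, the controller states are again bounded and its output decays. For $\lambda>0$, Lemma 5 gives

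$$K=\lambda+\sum_{\omega\in\mathcal W}\left[\frac\beta{s-\mathrm j\omega}+K_1(s-\mathrm j\omega)\right],$$

where $\beta=\lambda\ell$ and $K_1=\lambda\big((103-\ell)/z+E\big)$.

On $\operatorname{Re}s\ge-b/2$, we have $\operatorname{Re}(1/z)\ge b/(2|z|^2)$. Hence $\operatorname{Re}K_1\ge0$ and $|K_1|\le C\lambda/b$ there. In particular, the controller is passive.

Let $\lambda\in[\mu,1]$ and $R_0=\mu^2/(2b^2)$. From $\mu\le b^2\le1$, we obtain $\beta/R_0\ge\max\{1,\lambda^2/b^2\}$. Consider $1/G=1/h+K$ on $\operatorname{Re}s\ge-\varepsilon^3R_0$, with $\varepsilon$ a small constant.

- If $|s-\mathrm j\omega|\le\varepsilon\sqrt{\beta R_0}$ for some $\omega$, the term $\beta/(s-\mathrm j\omega)$ has modulus at least $\varepsilon^{-1}\sqrt{\beta/R_0}$. The other terms total at most $C(1+\lambda/b)\le2C\sqrt{\beta/R_0}$. Hence $|G|\le2|s-\mathrm j\omega|/\beta$.
- Otherwise, each term $\beta/(s-\mathrm j\omega)$ has real part at least $-\varepsilon$. Hence $\operatorname{Re}(1/G)\ge\gamma_0/2$.

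The characteristic-polynomial argument above gives $R\ge\varepsilon^3R_0$ and (A1). Also $|G(\mathrm jv,\lambda)|\le C\min\{1,|v-\omega|/R_0\}$ for every $\omega$, so (12) gives $J\le C/R_0$. Thus $T\le C\theta^{-2}\mu^{-2}$.

For nonlinear nodes, we follow [1]. Summing the IOFP inequality over pairs of nodes gives a function $V\ge0$ with

$$\dot V\le-\gamma y^T\Pi y+y^T\Pi u.$$

Along a unit eigenvector of $L$ with eigenvalue $\lambda>0$, the input can be written as

$$u_\lambda=-\lambda y_\lambda-\beta\sum_\omega v_\omega-\mathcal K y_\lambda+e,\qquad\dot v_\omega=\mathrm j\omega v_\omega+y_\lambda.$$

Here $\mathcal K$ is the zero-state operator of the stable positive real function $\sum_\omega K_1(s-\mathrm j\omega)$, and $e$ decays exponentially. The disturbance and the undamped part of the controller's free response have been absorbed into the values $v_\omega(0)$, which is possible because $\beta>0$. Along a bounded solution,

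$$\int_0^ty_\lambda u_\lambda\le-\lambda\int_0^ty_\lambda^2+\frac\beta2\sum_\omega|v_\omega(0)|^2+\|y_\lambda\|_\infty\|e\|_1.$$

Summing over the modes shows that $(\gamma+\mu_2)\int_0^t|\Pi y|^2$ is bounded in $t$. Since $y$ and $\dot y$ are bounded, Barbalat's lemma gives $\Pi y\to0$. ∎

The recovery-time estimate in this proof also applies to (2), with $b=1$, $\beta=\lambda^2$ and $K_1=0$. The controller of [1] therefore has $T\asymp\mu^{-2}$. For bounded $\tau$, it is optimal up to a constant among passive controllers of bounded order, even those tuned to $\mu$.

## IV. Motivating example revisited

In Example 1, one additional state already gives the optimal order of the decay rate. Consider

$$\dot\zeta_1=Ly,\qquad\dot\zeta_2=L(\zeta_1-\sqrt\mu\,\zeta_2),\qquad\bar u=-L(y+\zeta_1+\zeta_2).$$

An isolated node has eigenvalues $-1,0,0$, so (A3) still holds with $\tau=1$. The characteristic polynomial of a mode is

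$$(s+\sqrt\mu\,\lambda)\big(s^2+(1+\lambda)s+\lambda^2\big)+\lambda^3.$$

Put $t=\sqrt\mu/4$ and $s=\lambda(x-t)$, and divide by $\lambda^2$. The result is $\lambda x^3+a_2x^2+a_1x+a_0$, where, for $\lambda\in[\mu,1]$,

$$a_2\ge1+\lambda,\qquad a_1\ge\lambda+2t,\qquad0<\lambda-3t^2\le a_0\le\lambda(1+3t).$$

Thus $a_2a_1>\lambda a_0$, and the Routh criterion gives $R\ge\mu^{3/2}/4$. Example 1 had only $R\asymp\mu^2$. By Theorem 1(a), adding further integrators cannot improve the exponent under (A1)–(A3) with fixed $\Omega$ and $\tau$.

This controller is not passive, since $\operatorname{Re}K(\mathrm jv,\lambda)\to\lambda(1-1/\mu)<0$ as $v\to0$.

## V. Limits of dynamic average consensus estimators

Consider any linear DAC estimator whose modes have the form (3), with $A(\lambda)$ affine and $\mathsf b,\mathsf c,\mathsf d$ polynomial in $\lambda$. Call it admissible if it satisfies (A1)–(A3) with each $h(\mathrm j\omega)$ replaced by $1$. It then tracks the average input from every initial state, with bounded states.

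**Corollary 1.** *For fixed $\mathcal W$, sufficiently large fixed $\Omega$, $\tau\ge\tau_0(\mathcal W)$ and $0<\mu\le1/8$, the optimal recovery time of admissible estimators has order $\theta^{-2}\mu^{-3/2}$.*

*Proof.* Section III-A used only (3), (A1)–(A3) and $h_0\ne0$, so it gives the lower bound.

For the upper bound, use the node filter of [1, Sec. V], defined by $1/h=1+\epsilon\,d/n_h$. Here $d(s)=\prod_\omega(s-\mathrm j\omega)$, and $n_h$ is monic and Hurwitz of degree $|\mathcal W|-1$. We have $d/n_h=s+O(1)$ on some half-plane $\operatorname{Re}s\ge-c$. Hence (1) holds for small $\epsilon>0$. Since $h(\mathrm j\omega)=1$ on $\mathcal W$, Theorem 1(b) applies. ∎

As $\mu\to0$, an admissible estimator can therefore match the rate $\mu$ of ordinary consensus, up to a constant, exactly when $\tau\gtrsim\mu^{-1/4}$. It can match the accelerated rate $\sqrt\mu$ exactly when $\tau\gtrsim\mu^{-1/2}$.

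## VI. Conclusions

Under (A1)–(A3), the optimal recovery time of linear node-based controllers has order $\theta^{-2}\mu^{-3/2}$. For controllers of bounded order, requiring passivity multiplies it by $\mu^{-1/2}$ throughout the range of $\tau$. The bounds concern identical time-invariant nodes coupled through one Laplacian, and they are worst cases over $\mathcal G_\mu$. They do not cover nonlinear controllers, states attached to edges, or designs for one known graph. The dependence of the passive bound on the controller order remains to be determined.
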